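# No-Regret Learning Always Finds an Isolated Nash Equilibrium of a Finite Game Only If Its Support Is Strategically Zero-Sum Polymatrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum polymatrix games, the time-averaged play of arbitrary no-regret algorithms converges to the set of Nash equilibria. We prove a converse for any number of agents. A finite game with an isolated equilibrium has this property if and only if two conditions hold. On the support of the equilibrium, the game is zero-sum polymatrix up to positive weights and non-strategic terms. Off the support, one weighted inequality is strict. We also show, without assuming isolation, that the property survives all private action costs exactly when the whole finite game has this zero-sum form. For smooth losses that are strongly convex in the agents' own actions, we characterize when the cumulative squared distance to an equilibrium is always of the order of the regret. We illustrate the results on matching pennies and Cournot games.

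## 1 Introduction

No-regret learning is a standard model of agents that interact repeatedly without knowing each other's objectives. Each agent only needs to do asymptotically as well as its best fixed action. In general, this guarantees convergence to coarse correlated equilibria (CCE), which can be far from Nash equilibria.

In some games, however, the regret guarantee alone implies Nash convergence. The classical case is that of two-agent zero-sum games (Freund & Schapire, 1999). Its extension to zero-sum polymatrix games, in which agents interact in pairs, is a multi-agent minimax theorem (Daskalakis & Papadimitriou, 2009; Cai & Daskalakis, 2011; Cai et al., 2016). For continuous actions, Even-Dar et al. (2009) obtain such a guarantee in socially concave games. Anonymous (n.d.) obtains one in $m$-strongly monotone games with $m>2L\sqrt{N-1}$, where $N$ is the number of agents and $L$ bounds their coupling. That work, which is our starting point, asks for which games no-regret learning leads to a Nash equilibrium whatever algorithms are used.

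These results give sufficient conditions. The closest necessary condition that we know is due to Moulin & Vial (1978), who identify strategically zero-sum games as the two-agent games whose completely mixed equilibria cannot be improved by coarse correlation. With more agents, there are several inequivalent notions of pure conflict, including polymatrix games and harmonic games (Candogan et al., 2011; Legacci et al., 2024). Duality between Minty-type inequalities and strict CCE (Anagnostides et al., 2025) does not by itself distinguish these notions.

Our main result, Theorem 1, answers the question for every finite game with an isolated equilibrium, and more generally for such games with multilinear losses on polytopes. If all no-regret play converges in time average, then on the support of the equilibrium there are no strategic interactions among three or more agents. Moreover, all pairwise interactions there are zero-sum for one common set of weights. Together with a strict inequality off the support, these conditions are also sufficient. The theorem concerns a single game, and assumes neither genericity nor robustness. To our knowledge, it is the first converse of the multi-agent minimax theorem for more than two agents.

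The proof starts from linear programming duality, as in the study of correlated equilibria by Nau & McCardle (1990), Myerson (1997) and Viossat (2008). It then uses two further ideas. First, convergence at one equilibrium produces a zero-sum identity centered at *every nearby profile* of the support, with weights that depend on the profile. Second, such a family of identities is incompatible with three-agent interactions.

Isolation cannot simply be dropped, but it can be replaced by robustness to private linear costs (Theorem 2). We then turn to smooth, strongly convex losses. There we give a necessary and sufficient condition for the convergence rate of Anonymous (n.d.), both for arbitrary algorithms and for deterministic algorithms with gradient feedback.

Section 2 introduces the model. Sections 3 and 4 treat multilinear and strongly convex losses, respectively. Section 5 gives examples and Section 6 concludes. The longer proofs are in the Appendix.

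## 2 Problem Definition

Agent $i\in\{1,\dots,N\}$ chooses an action $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$. Its loss $\mathcal C_i(x_i,x_{-i})$ is defined on $\mathcal X=\prod_i\mathcal X_i$. A Nash equilibrium is a profile at which each agent's action minimizes its loss. We use one of the following assumptions at a time.

**Assumption 1.** *Each $\mathcal X_i$ is a polytope, and each $\mathcal C_i$ is affine in every $x_j$ separately.*

**Assumption 2.** *Each $\mathcal C_i$ has a Lipschitz gradient and is strongly convex in $x_i$, uniformly in $x_{-i}$.*

Assumption 1 covers finite games, where $\mathcal X_i$ is the simplex of mixed strategies. The *support* of a profile $x^*$ is $\mathcal F=\prod_i\mathcal F_i$, where $\mathcal F_i$ is the smallest face of $\mathcal X_i$ containing $x_i^*$. Assumption 2 covers smooth strongly monotone games.

For a sequence $x_1,x_2,\dots$ of profiles, let $\bar x_T=\frac1T\sum_{t\le T}x_t$ and
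$$
\mathrm{Reg}_i(T)=\sum_{t=1}^T\mathcal C_i(x_t)-\min_{y_i\in\mathcal X_i}\sum_{t=1}^T\mathcal C_i(y_i,x_{-i,t}),\qquad
\mathrm{Reg}(T)=\max\{0,\max_i\mathrm{Reg}_i(T)\}.
$$

**Definition 1.** A game is *regret-solvable* if, for every sequence with $\mathrm{Reg}(T)=o(T)$, the distance from $\bar x_T$ to the set of Nash equilibria tends to zero.

Quantifying over sequences is equivalent to quantifying over full-information algorithms. Suppose that a sequence satisfies $\mathrm{Reg}(T)\le R(T)$ with $R$ nondecreasing. Each agent can play its part until its observed regret exceeds this bound, and then switch to online gradient descent (Zinkevich, 2003). These algorithms generate the sequence, and have regret $R(T)+\mathcal O(\sqrt T)$ against any opponents. This construction is standard (Monnot & Piliouras, 2017; Piliouras et al., 2026).

Given an equilibrium $x^*$, our conditions involve the one-round regrets against it,
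$$
r_i(x)=\mathcal C_i(x)-\mathcal C_i(x_i^*,x_{-i}).
$$

## 3 Nash Equilibrium Convergence Requires a Zero-Sum Structure

We first recall the known sufficient condition and then state its converse.

### 3.1 Zero-Sum Polymatrix Games

**Definition 2.** A game is *strategically zero-sum polymatrix* on a product of faces $\mathcal F$, with weights $\lambda_i>0$, if for all $i$ and $x\in\mathcal F$,
$$
\lambda_i\mathcal C_i(x)=\sum_{j\ne i}x_i^\top M_{ij}x_j+\langle b_i,x_i\rangle+h_i(x_{-i}),\qquad M_{ji}=-M_{ij}^\top ,
$$
for some matrices $M_{ij}$, vectors $b_i$ and functions $h_i$.

**Lemma 1** (Daskalakis & Papadimitriou, 2009; Cai & Daskalakis, 2011). *Under Assumption 1, a game that is strategically zero-sum polymatrix on $\mathcal X$ is regret-solvable.*

*Proof.* The block matrix $M$, with $M_{ii}=0$, is skew-symmetric. For fixed $y$, the function
$$
x\mapsto\sum_i\lambda_i[\mathcal C_i(x)-\mathcal C_i(y_i,x_{-i})]=\langle Mx+b,x-y\rangle
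$$
is therefore affine. Its value at $\bar x_T$ is at most $\sum_i\lambda_i\mathrm{Reg}_i(T)/T$. Hence every limit point of $\bar x_T$ is an equilibrium. □

### 3.2 The Converse

**Theorem 1.** *Let Assumption 1 hold, and let $x^*$ be an isolated Nash equilibrium with support $\mathcal F$. The following are equivalent.*

1. *The game is regret-solvable.*
2. *There is a constant $K$ such that $\|\bar x_T-x^*\|\le K\,\mathrm{Reg}(T)/T$ for all sequences and all $T$.*
3. *There are weights $\lambda_1,\dots,\lambda_N>0$ such that*
   - *(a) the game is strategically zero-sum polymatrix on $\mathcal F$ with these weights, and*
   - *(b) $\sum_i\lambda_ir_i(a)>0$ for every vertex $a$ of $\mathcal X$ outside $\mathcal F$.*

*If these statements fail, there is a sequence with bounded regret whose time average converges to a profile that is not an equilibrium.*

The proof is in Appendix 7.2. When $x^*$ is completely mixed, condition (b) is empty, so Lemma 1 describes the only way in which convergence can be guaranteed.

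**Remark 1.** In a finite game with two actions per agent, CCE and correlated equilibria coincide. For such games, Theorem 1 is unchanged if the agents are required to have no swap regret.

**Corollary 1.** *Fix the numbers of agents and actions. Almost every finite game has the following property: if it is regret-solvable, then its equilibrium is unique, and either it is pure or exactly two agents randomize, each between two actions.*

*Proof.* Almost every game has finitely many equilibria (Harsanyi, 1973), so Theorem 1 applies. Statement 2, applied to constant sequences, gives uniqueness. Now fix a support. If three agents randomize, condition (a) imposes a nontrivial linear equation on the losses. The matrix $J$ in Appendix 7.2 is invertible and has zero diagonal blocks. This excludes a single randomizing agent, and forces two randomizing agents to use the same number $k$ of actions. For $k\ge3$, condition (a) requires two $(k-1)\times(k-1)$ matrices of loss differences to be proportional, which also defines a null set. □

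Theorem 1 can fail at non-isolated equilibria; see Section 5. These exceptions disappear if the guarantee must hold for all private costs.

**Theorem 2.** *Let Assumption 1 hold. The game with losses $\mathcal C_i(x)+\langle b_i,x_i\rangle$ is regret-solvable for all $b_1,\dots,b_N$ if and only if the original game is strategically zero-sum polymatrix on $\mathcal X$.*

The proof is in Appendix 7.3.

## 4 Necessary and Sufficient Conditions for Strongly Convex Losses

With strongly convex losses, one can ask for convergence in mean square. Fix an equilibrium $x^*$ and let $\mathrm{Err}(T)=\sum_{t\le T}\|x_t-x^*\|^2$.

### 4.1 Arbitrary Algorithms

**Theorem 3.** *Let Assumption 2 hold and let $\alpha\in(0,1)$. The following are equivalent.*

1. *Every sequence with $\mathrm{Reg}(T)=\mathcal O(T^\alpha)$ satisfies $\mathrm{Err}(T)=\mathcal O(T^\alpha)$.*
2. *There are weights $\lambda_i\ge0$ such that*
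$$
\sum_i\lambda_ir_i(x)\ge\|x-x^*\|^2\quad\text{for all }x\in\mathcal X.\tag{1}
$$

Statement 1 is the convergence guarantee of Anonymous (n.d., Theorem 1), whose condition $m>2L\sqrt{N-1}$ implies (1) with equal weights. If even the weak form of (1) fails, so does convergence.

**Theorem 4.** *Let Assumption 2 hold. Suppose that no nonzero $\lambda\ge0$ satisfies $\sum_i\lambda_ir_i\ge0$ on $\mathcal X$. Then there are $c>0$ and a periodic sequence such that $\mathrm{Reg}_i(T)\le-cT+\mathcal O(1)$ for all $i$, and $\lim\bar x_T$ is not an equilibrium.*

*Suppose in addition that $x^*$ is interior and some direction $v$ satisfies $\langle\nabla\mathcal C_i(x^*),v\rangle<0$ for all $i$. Then the sequence can be chosen so that every agent's long-run average loss is strictly below $\mathcal C_i(x^*)$.*

Both proofs are in Appendix 7.4. Improving on an equilibrium through coarse correlation goes back to Gérard-Varet & Moulin (1978), who study duopolies.

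### 4.2 Algorithms with Gradient Feedback

Let $B$ bound all the norms $\|\nabla_i\mathcal C_i\|$ on $\mathcal X$. An *$\alpha$-gradient learner* is a deterministic algorithm that observes only the gradients at its own actions, and has regret $\mathcal O(T^\alpha)$ against every sequence of convex losses with gradients bounded by $B$.

**Theorem 5.** *Let Assumption 2 hold and let $\alpha\in[1/2,1)$. Every profile of $\alpha$-gradient learners satisfies $\mathrm{Err}(T)=\mathcal O(T^\alpha)$ if and only if there are weights $\lambda_i\ge0$ such that*
$$
\sum_i\lambda_i\langle\nabla_i\mathcal C_i(x),x_i-x_i^*\rangle\ge\|x-x^*\|^2\quad\text{for all }x\in\mathcal X.\tag{2}
$$

The proof is in Appendix 7.5, and its sufficiency part is the standard linearization argument. Condition (2) is a weighted form of strong variational stability (Mertikopoulos & Zhou, 2019). It holds in every strongly monotone game, so these learners need no bound on the coupling.

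## 5 Examples

We first show that a zero-sum identity at the equilibrium is not enough. Take four agents with actions in $[-1,1]$, a number $\epsilon\in(0,1)$, and losses
$$
\mathcal C_1=-\mathcal C_2=(1+\epsilon x_3)x_1x_2,\qquad \mathcal C_3=-\mathcal C_4=x_3x_4 .
$$
The unique equilibrium is $0$, and $\sum_i\mathcal C_i=\sum_ir_i=0$. Theorem 1 nevertheless predicts failure, because of the three-agent term. Indeed, let $x_1=x_4=0$, let $x_3$ alternate between $\pm1$, and let $x_2=(x_3-\epsilon)/2$. Since $(1+\epsilon x_3)x_2=(1-\epsilon^2)x_3/2$, all regrets vanish after every second round. The time average tends to $(0,-\epsilon/2,0,0)$.

Next, take three agents with $\mathcal C_1=-\mathcal C_2=x_1x_2$ and $\mathcal C_3=x_1x_2x_3$. The equilibria are the profiles $(0,0,x_3)$. The game is regret-solvable, by Lemma 1 applied to the first two agents, but it is not polymatrix. Thus Theorem 1 needs isolation.

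Finally, consider a Cournot game with $N\ge2$ firms, outputs in compact intervals of $[0,\infty)$, total output $Q$, and losses $\mathcal C_i=c_ix_i-x_iP(Q)$. Assume that $P$ is twice continuously differentiable with $P'<0$ and $2P'+QP''<0$. Then Assumption 2 holds. Let $x^*$ be an interior equilibrium and write $\delta=x-x^*$.

If $P''>0$, the function
$$
\sum_ir_i(x)=\sum_ic_i\delta_i-QP(Q)+\sum_ix_i^*P(Q-\delta_i)
$$
is convex, as in Even-Dar et al. (2009). At $x^*$, its value and gradient vanish and its Hessian is positive definite. Hence (1) holds for any number of firms.

If instead $P''(Q^*)<0$, choose a small $\delta$ with nonzero entries summing to zero. The first-order conditions give
$$
r_i(x)=x_i^*\,[P(Q^*-\delta_i)-P(Q^*)+\delta_iP'(Q^*)]<0\quad\text{for all }i.
$$
Theorem 4 applies with $v=(-1,\dots,-1)$. Thus arbitrarily slight concavity of demand allows no-regret play in which every firm earns more than at $x^*$.

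## 6 Conclusion

We characterized the multilinear games with an isolated equilibrium in which the regret guarantee alone implies time-average Nash convergence. The zero-sum polymatrix structure, long known to be sufficient, is necessary on the support of the equilibrium. For smooth, strongly convex losses, we characterized convergence at the rate of the regret.

Our necessary conditions concern guarantees for all algorithms, and a particular algorithm may converge in more games. We have not classified individual multilinear games without an isolated equilibrium. We have also not determined when slower convergence holds in strongly convex games that satisfy neither (1) nor the hypothesis of Theorem 4.

## References

I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv preprint, 2025.

Anonymous. No-regret learning in strongly monotone games converges to a Nash equilibrium. Manuscript under double-blind review, n.d.

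Y. Cai, O. Candogan, C. Daskalakis, and C. Papadimitriou. Zero-sum polymatrix games: A generalization of minmax. *Mathematics of Operations Research*, 41, 2016.

Y. Cai and C. Daskalakis. On minmax theorems for multiplayer games. In *SODA*, 2011.

O. Candogan, I. Menache, A. Ozdaglar, and P. A. Parrilo. Flows and decompositions of games: Harmonic and potential games. *Mathematics of Operations Research*, 36, 2011.

C. Daskalakis and C. Papadimitriou. On a network generalization of the minmax theorem. In *ICALP*, 2009.

E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.

Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

L.-A. Gérard-Varet and H. Moulin. Correlation and duopoly. *Journal of Economic Theory*, 19, 1978.

J. C. Harsanyi. Oddness of the number of equilibrium points: A new proof. *International Journal of Game Theory*, 2, 1973.

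A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, and B. Pradelski. No-regret learning in harmonic games: Extrapolation in the face of conflicting interests. In *NeurIPS*, 2024.

P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173, 2019.

B. Monnot and G. Piliouras. Limits and limitations of no-regret learning in games. *The Knowledge Engineering Review*, 32, 2017.

H. Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. *International Journal of Game Theory*, 7, 1978.

R. B. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, 21, 1997.

R. F. Nau and K. F. McCardle. Coherent behavior in noncooperative games. *Journal of Economic Theory*, 50, 1990.

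G. Piliouras, I. Gemp, S. Liu, and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.

A. W. Tucker. Dual systems of homogeneous linear relations. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

Y. Viossat. Is having a unique equilibrium robust? *Journal of Mathematical Economics*, 44, 2008.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## 7 Appendix

### 7.1 Auxiliary Lemmas

Under Assumption 1, let $A_i$ be the vertex set of $\mathcal X_i$ and let $A=\prod_iA_i$. For $v\in A_i$, put
$$
R_{i,v}(x)=\mathcal C_i(x)-\mathcal C_i(v,x_{-i}).
$$
A *CCE* is a probability distribution $\mu$ on $A$ with $\mathbb E_\mu R_{i,v}\le0$ for all $(i,v)$. We call a function *multilinear* if it is affine in each agent's action. Its expectation under a product distribution equals its value at the mean.

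**Lemma 2.** *Let Assumption 1 hold. The mean of every CCE is the limit of $\bar x_T$ for some sequence with bounded regret. Conversely, there is $K$ such that every $\bar x_T$ is within $K\,\mathrm{Reg}(T)/T$ of the mean of a CCE. In particular, the game is regret-solvable if and only if the mean of every CCE is an equilibrium.*

*Proof.* Given a CCE $\mu$, play in round $t$ a vertex $a$ maximizing $t\mu(a)-n_{t-1}(a)$, where $n_{t-1}(a)$ counts its earlier uses. The maximum is positive, so $n_t(a)<t\mu(a)+1$ for all $a$ by induction. Since the counts sum to $t$, we get $|n_t(a)-t\mu(a)|\le|A|$. This proves the first claim.

For the second, represent each $x_t$ as the mean of a product distribution on $A$, and average these distributions. The result has mean $\bar x_T$ and violates each CCE inequality by at most $\mathrm{Reg}(T)/T$. By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the largest violation. □

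**Lemma 3** (Tucker, 1956). *For every real matrix $R$ there are vectors $\mu,w\ge0$ such that, entrywise,*
$$
R\mu\le0,\qquad R^\top w\ge0,\qquad \mu+R^\top w>0,\qquad w-R\mu>0 .
$$

The next lemma rules out three-agent interactions.

**Lemma 4.** *Let $V=\prod_iV_i$ be a product of Euclidean spaces. Let $G_i:V\to V_i$ be multilinear and independent of $x_i$. Suppose that, for every $y$ in a nonempty open set $U\subset V$, there are weights $\lambda_i(y)>0$ for which*
$$
x\mapsto\sum_i\lambda_i(y)\langle G_i(x),x_i-y_i\rangle
$$
*is affine. Then every $G_i$ is affine.*

*Proof.* There is nothing to prove if $N\le2$. Fix $y^0\in U$, three agents labeled $1,2,3$, and directions $u_i\in V_i$. For $s\in\mathbb R^3$, let $y(s)$ be obtained from $y^0$ by adding $s_iu_i$ to the action of agent $i$. Put $g_i(s)=\langle G_i(y(s)),u_i\rangle$. For $\{i,j,k\}=\{1,2,3\}$, the derivative $\partial_jg_i$ is an affine function of $s_k$ alone. Its slope is the constant $t_i=\partial_j\partial_kg_i$.

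For small $s$, write $\lambda_i=\lambda_i(y(s))$. The function $s'\mapsto\sum_{i\le3}\lambda_ig_i(s')(s_i'-s_i)$ is affine. Its mixed second and third derivatives at $s'=s$ give
$$
\lambda_i\,\partial_jg_i(s)+\lambda_j\,\partial_ig_j(s)=0\quad(i\ne j),\qquad \lambda_1t_1+\lambda_2t_2+\lambda_3t_3=0.\tag{3}
$$

Suppose that some $t_i$ is nonzero. By (3), at least two are. Thus, for each pair $\{i,j\}$, one of $\partial_jg_i$ and $\partial_ig_j$ is nonconstant. On a suitable small open box, all six derivatives are then nonzero, again by (3).

On this box, the ratio $\lambda_i/\lambda_j=-\partial_ig_j/\partial_jg_i$ depends only on $s_k$. The ratios $\lambda_1/\lambda_2$, $\lambda_2/\lambda_3$ and $\lambda_3/\lambda_1$ depend on three different variables and have product one. Therefore each is constant. Dividing the first equation in (3) by $\lambda_j$ and differentiating in $s_k$ gives $\lambda_it_i+\lambda_jt_j=0$ for all three pairs. This forces $t_1=t_2=t_3=0$, a contradiction.

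Hence all second derivatives of $G_i$ with respect to two different agents vanish on $U$. The remaining second derivatives vanish by multilinearity. Since $G_i$ is a polynomial, it is affine. □

### 7.2 Proof of Theorem 1

Translate the action sets so that $x^*=0$. Let $V_i$ be the linear span of $\mathcal F_i$, let $V=\prod_iV_i$, and let $S=A\cap\mathcal F$. For $x\in V$, define $G_i(x)\in V_i$ by
$$
\mathcal C_i(x)-\mathcal C_i(y_i,x_{-i})=\langle G_i(x),x_i-y_i\rangle\quad\text{for all }y_i\in V_i.\tag{4}
$$
The map $G_i$ is multilinear and independent of $x_i$. Since $0$ is an equilibrium in the relative interior of $\mathcal F$, we have $G(0)=0$. Let $J=DG(0):V\to V$.

Statement 2 clearly implies statement 1. The final claim of the theorem follows from Lemma 2.

**Statement 1 implies statement 3.** The means of the CCE form a convex set containing $0$. By Lemma 2 they are all equilibria, so isolation implies that every CCE has mean $0$. Since $\mathcal F$ is a face, every CCE is supported on $S$. Fix a product distribution $\pi$ with mean $0$ and support exactly $S$. It is a CCE. Let
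$$
Z=\{(i,v):\mathbb E_\mu R_{i,v}=0\text{ for every CCE }\mu\}.
$$

*Step 1: a dual certificate.* Apply Lemma 3 to the matrix $(R_{i,v}(a))$. Its vector $\mu$ is a nonnegative multiple of a CCE. Hence $w_{i,v}>0$ on $Z$, and the function
$$
\phi=\sum_{i,v}w_{i,v}R_{i,v}
$$
is nonnegative on $A$ and positive on $A\setminus S$. Since $\mathbb E_\pi\phi\le0$, it vanishes on $S$. By multilinearity, it vanishes on $V$.

Let $\lambda_i=\sum_vw_{i,v}$. Consider the product distribution with marginals $w_{i,\cdot}/\lambda_i$ if $\lambda_i>0$, and $\pi_i$ otherwise. If $\sigma$ is its mean, then
$$
\phi(x)=\sum_i\lambda_i[\mathcal C_i(x)-\mathcal C_i(\sigma_i,x_{-i})].
$$
The expectation of $\phi$ under this distribution is $\phi(\sigma)=0$, so the distribution is supported on $S$. Consequently $\sigma\in\mathcal F$, and $v\in\mathcal F_i$ whenever $(i,v)\in Z$. By (4),
$$
\sum_i\lambda_i\langle G_i(x),x_i-\sigma_i\rangle=0\quad\text{for all }x\in V.\tag{5}
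$$

*Step 2: the tight constraints span the linear functions.* By averaging $\pi$ with finitely many CCE, we obtain a CCE $\mu^0$ that has support $S$ and satisfies all constraints outside $Z$ strictly. Let $\nu$ be a signed measure on $S$ that annihilates the constants and all $R_{i,v}$ with $(i,v)\in Z$. Then $\mu^0+\epsilon\nu$ is a CCE for small $\epsilon$. Both CCE have mean $0$, so $\nu$ annihilates every linear function.

It follows that every linear function is, on $S$, a linear combination of $1$ and these $R_{i,v}$. The identity extends to $V$ by multilinearity, and evaluation at $0$ shows that its constant term vanishes. Thus, for every $\ell\in V$, there are $c\in\mathbb R^N$ and $\theta\in V$ such that
$$
\sum_i\langle G_i(x),c_ix_i-\theta_i\rangle=\langle\ell,x\rangle\quad\text{for all }x\in V.\tag{6}
$$
Moreover, $\theta_i=0$ whenever $\lambda_i=0$, since such an agent has no constraint in $Z$.

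Differentiating (6) at $0$ gives $-J^\top\theta=\ell$. As $\ell$ is arbitrary, $J$ is invertible and $\theta$ ranges over all of $V$. Hence $\lambda_i>0$ whenever $V_i\ne\{0\}$. If $V_i=\{0\}$, then $(i,x_i^*)\in Z$, so again $\lambda_i>0$.

Differentiating (5) at $0$ gives $J^\top(\lambda_i\sigma_i)_i=0$, and so $\sigma=0$. Therefore $\phi=\sum_i\lambda_ir_i$, which proves (b).

*Step 3: moving the center of the identity.* By solving (6) for $\theta$ in a basis of $V$, we can take $c=c(\theta)$ to be linear in $\theta$. Adding (5) to (6) gives
$$
\sum_i\big\langle G_i(x),(\lambda_i+c_i(\theta))x_i-\theta_i\big\rangle=-\langle J^\top\theta,x\rangle .
$$
For small $\theta$, the weights $\lambda_i+c_i(\theta)$ are positive. The map $\theta\mapsto y$ defined by $y_i=\theta_i/(\lambda_i+c_i(\theta))$ has an invertible derivative at $0$, so these $y$ cover a neighborhood of $0$. Lemma 4 now shows that $G(x)=Jx$.

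By (5), the block matrix $M_{ij}=\lambda_iJ_{ij}$ is skew-symmetric, and its diagonal blocks vanish. By (4), for $x\in\mathcal F$,
$$
\lambda_i\mathcal C_i(x)=\sum_{j\ne i}x_i^\top M_{ij}x_j+\lambda_i\mathcal C_i(0,x_{-i}).
$$
This form is preserved under translation of the actions, which proves (a).

**Statement 3 implies statement 2.** Condition (a) and $G(0)=0$ give $G(x)=Jx$ and $\sum_i\lambda_ir_i=0$ on $V$. Let $v\in A_i\setminus\mathcal F_i$. Averaging (b) over the other agents' vertices gives
$$
0<\sum_j\lambda_jr_j(v,x^*_{-i})=\lambda_i[\mathcal C_i(v,x_{-i}^*)-\mathcal C_i(x^*)].
$$
Thus actions outside $\mathcal F_i$ are suboptimal near $x^*$, and every sufficiently small element of $\ker J$ is an equilibrium. By isolation, $J$ is invertible.

Let $\mu$ be a CCE. Since $\mathbb E_\mu r_i\le0$ for all $i$, condition (b) shows that $\mu$ is supported on $S$. Then $\sum_i\lambda_i\mathbb E_\mu r_i=0$, so each $\mathbb E_\mu r_i$ is zero. It follows that $0$ minimizes the affine function $y_i\mapsto\mathbb E_\mu\mathcal C_i(y_i,x_{-i})$, which must therefore be constant on $\mathcal F_i$. By (4), $J\,\mathbb E_\mu x=0$. Hence every CCE has mean $0$, and Lemma 2 gives statement 2. □

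### 7.3 Proof of Theorem 2

Sufficiency follows from Lemma 1. For necessity, call a game *robust* if, for all private linear costs, the mean of every CCE is an equilibrium. The given game is robust by Lemma 2.

Restrictions to products of faces inherit robustness. Indeed, add to each loss a large multiple of a linear function whose set of minimizers is the chosen face. Every CCE of the restricted game is then a CCE of the whole game. We delete agents whose face is a single vertex.

For any such game, place the origin in the relative interior of its action space and define $G$ by (4). Private costs add an arbitrary constant vector to $G$. We use two observations.

**(I)** *If $G$ is not constant, there are a nonzero $\lambda\ge0$ and a profile $\sigma$ such that $\sum_i\lambda_i\langle G_i(x),x_i-\sigma_i\rangle$ is affine.*

Choose the private costs so that $G(0)=0$. Then there is a product CCE $\pi$ with full support. Suppose that some CCE satisfies all its inequalities strictly. All distributions near its average with $\pi$ are then CCE. Their means fill an open set of interior equilibria, so $G\equiv0$, a contradiction. Hence $w\ne0$ in Lemma 3. The corresponding function $\phi$ is nonnegative and satisfies $\mathbb E_\pi\phi\le0$. Thus $\phi\equiv0$, which proves (I).

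**(II)** *Restrict two agents to edges and all others to vertices. Then the two cross derivatives of $G$ are both zero or both nonzero.*

Otherwise, after rescaling and choosing private costs, the game is equivalent to $\mathcal C_1=-x_1x_2$, $\mathcal C_2=0$ on $[-1,1]^2$. Mixing its equilibria $(1,1)$ and $(-1,-1)$ with probabilities $2/3$ and $1/3$ gives a CCE whose mean is not an equilibrium.

Now restrict three agents to edges, with coordinates $s_1,s_2,s_3$, and all others to vertices. Denote the resulting scalar maps by $g_i$, and put $t_i=\partial_j\partial_kg_i$. We claim that all $t_i$ vanish.

Suppose first that only $t_1$ is nonzero. By (II), $\partial_1g_2$ and $\partial_1g_3$ are nonzero constants. The mixed third derivative in (I) gives $\lambda_1=0$. The mixed second derivatives then give $\lambda_2=\lambda_3=0$, a contradiction.

Suppose next that at least two $t_i$ are nonzero. By (II), none of the six cross derivatives vanishes identically. If $\det Dg\ne0$ at an interior point, private costs make that point an isolated equilibrium. Theorem 1 then shows that $g$ is affine, a contradiction. Hence $\det Dg\equiv0$, which on a suitable open box reads
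$$
\frac{\partial_1g_2}{\partial_2g_1}\cdot\frac{\partial_2g_3}{\partial_3g_2}\cdot\frac{\partial_3g_1}{\partial_1g_3}=-1 .
$$
The factors depend on three different variables, so they are constants $\rho_1,\rho_2,\rho_3$. Comparing slopes gives $t_2=\rho_1t_1$, $t_3=\rho_2t_2$ and $t_1=\rho_3t_3=-t_1$. All $t_i$ vanish, which is again a contradiction. This proves the claim.

The edge directions of a polytope span its tangent space. By multilinearity, the map $G$ of the whole game is therefore affine. Let $J$ be its derivative. By (II), $J_{ij}=0$ if and only if $J_{ji}=0$. Join $i$ and $j$ when these blocks are nonzero.

Apply (I) to a connected component with at least two agents, fixing the others at vertices. Its quadratic part gives $\lambda_iJ_{ij}=-\lambda_jJ_{ji}^\top$ for some nonzero $\lambda\ge0$ on that component. A zero weight would propagate through the component, so all these weights are positive. Giving weight one to isolated agents yields Definition 2. □

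### 7.4 Proofs of Theorems 3 and 4

A *block* is a finite sequence of profiles. Regret is subadditive under concatenation of blocks.

**Lemma 5.** *Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $f(\omega,x)$ be affine in $\omega$. Suppose that for each $\omega$ some $x\in\mathcal X$ satisfies $f(\omega,x)<0$. Then some block $z_1,\dots,z_k$ satisfies $\sum_sf(\omega,z_s)<0$ for all $\omega$.*

*Proof.* By compactness, finitely many profiles suffice in the hypothesis. The minimax theorem gives a distribution on them under which the expectation of $f$ is uniformly negative. Approximate it by a rational distribution. □

**Lemma 6.** *Let Assumption 2 hold. Append $h$ copies of a profile $x^h$ to a block $z_1,\dots,z_k$. Suppose that $x^h\to x^*$ and $h[\mathcal C_i(x^h)-\min_{y_i}\mathcal C_i(y_i,x^h_{-i})]\to0$. Then the extended block satisfies $\limsup_{h\to\infty}\mathrm{Reg}_i\le\sum_sr_i(z_s)$.*

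*Proof.* Its regret against $y_i$ is
$$
\sum_s[\mathcal C_i(z_s)-\mathcal C_i(y_i,z_{-i,s})]+h[\mathcal C_i(x^h)-\mathcal C_i(y_i,x^h_{-i})].
$$
The first term is continuous in $y_i$ and equals $\sum_sr_i(z_s)$ at $x_i^*$. The second is at most $o(1)$ uniformly. It tends uniformly to $-\infty$ outside any neighborhood of the unique best response $x_i^*$. □

**Lemma 7.** *Suppose that for every $n\ge1$ there is a block $\mathcal B_n$ with $\mathrm{Err}>n\,\mathrm{Reg}$. Then, for every $\alpha\in(0,1)$, some sequence satisfies $\mathrm{Reg}(T)\le6T^\alpha$ for all $T$ and $\sup_T\mathrm{Err}(T)/T^\alpha=\infty$.*

*Proof.* Let $E_n>0$ be the error of $\mathcal B_n$. After round $T_n$, play $k_n=\lceil nT_n^\alpha/E_n\rceil$ copies of $\mathcal B_n$. In all other rounds, play $x^*$, which adds no regret. Choose $T_n$ so large that these copies end by round $2T_n$, and that $T_n^\alpha$ exceeds $2T_{n-1}^\alpha$, $E_n$, and the regret of every prefix of $\mathcal B_n$.

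Any initial part of stage $n$ has regret at most $k_nE_n/n+T_n^\alpha\le3T_n^\alpha$. Summing over the stages gives $\mathrm{Reg}(T)\le6T^\alpha$. On the other hand, $\mathrm{Err}(2T_n)\ge nT_n^\alpha$. □

*Proof of Theorem 3.* Summing (1) over time gives $\mathrm{Err}(T)\le\sum_i\lambda_i\mathrm{Reg}_i(T)$, which proves sufficiency.

Suppose that (1) has no solution. Apply Lemma 5 to $\Omega_n=\{\lambda\ge0:\sum_i\lambda_i\le n\}$ and $f=\sum_i\lambda_ir_i(x)-\|x-x^*\|^2$. This gives a block with
$$
\mathrm{Err}>n\max\Big\{0,\max_i\sum_sr_i(z_s)\Big\}.
$$
By Lemma 6, appending enough copies of $x^*$ gives a block with $\mathrm{Err}>n\,\mathrm{Reg}$. Lemma 7 shows that statement 1 fails. □

*Proof of Theorem 4.* Lemma 5, applied to the simplex of weights, gives a block with $\sum_sr_i(z_s)<0$ for all $i$. By Lemma 6, appending enough copies of $x^*$ makes every regret negative.

For the second claim, append instead $h$ copies of $x^h=x^*+h^{-2/3}v$. Since $\nabla_i\mathcal C_i(x^*)=0$, strong convexity bounds the best-response gain at $x^h$ by $\mathcal O(\|\nabla_i\mathcal C_i(x^h)\|^2)=\mathcal O(h^{-4/3})$. Thus Lemma 6 still applies. The total loss of agent $i$ over the block, minus that under constant play of $x^*$, is
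$$
h^{1/3}\langle\nabla\mathcal C_i(x^*),v\rangle+\mathcal O(1),
$$
which is negative for large $h$.

In either case, replace every entry $z$ of the block by $(1-\epsilon)z+\epsilon y$, where $y\in\mathcal X$. For small $\epsilon>0$, all strict inequalities persist. Since $r_1\not\equiv0$, there are two choices of $y$ that differ only in the action of agent 1. The resulting means also differ only in that action. Best responses are unique, so at most one of these means is an equilibrium. Repeat periodically a block whose mean is not an equilibrium. □

### 7.5 Proof of Theorem 5

Define the linearized regret of agent $i$ as
$$
\max_{y_i\in\mathcal X_i}\sum_{t\le T}\langle\nabla_i\mathcal C_i(x_t),x_{i,t}-y_i\rangle .
$$
A gradient learner would choose the same actions against the linear losses $\langle\nabla_i\mathcal C_i(x_t),\cdot\rangle$. Hence its linearized regret is $\mathcal O(T^\alpha)$, and summing (2) proves sufficiency.

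Suppose that (2) has no solution. On the compact convex set $\{(\lambda,\tau):\lambda\in\Omega_n,\ \tau_i\in\lambda_i\mathcal X_i\}$, consider
$$
f=\sum_i\langle\nabla_i\mathcal C_i(x),\lambda_ix_i-\tau_i\rangle-\|x-x^*\|^2 .
$$
Write $\tau_i=\lambda_iy_i$ with $y\in\mathcal X$. If $f\ge0$ for all $x$, then taking $x=y$ gives $y=x^*$, so $\lambda$ solves (2). Therefore Lemma 5 applies. It gives a block whose error exceeds $n$ times the positive part of the largest linearized regret.

Linearized regret is subadditive and vanishes under constant play of $x^*$, so the proof of Lemma 7 applies to it. We obtain a sequence with linearized regrets at most $6T^\alpha$ and with $\mathrm{Err}(T)/T^\alpha$ unbounded. Let each agent follow this sequence until its observed linearized regret exceeds $6t^\alpha$, and then switch to online gradient descent. Linearized regret bounds regret for convex losses, and $\alpha\ge1/2$, so these are $\alpha$-gradient learners. When they play together, no agent switches and they generate the sequence. □
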